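# Asymptotic and gain-preserving characterizations of integral input-to-state stability for hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Russo characterized integral input-to-state stability (iISS) of hybrid systems by zero-input stability and a bound that is uniform over all inputs of bounded energy. We replace that bound by asymptotic conditions and keep track of the gain. Under the standard regularity assumptions, and for any gain that outgrows the flow map in the input, iISS with that gain holds if and only if the system is zero-input globally asymptotically stable and no limit of solutions of uniformly bounded energy diverges. If the flow also satisfies a convexity condition, it suffices that no individual solution with a measurable input of finite energy diverges. For each fixed input nonlinearity, the growth and convexity conditions are necessary and sufficient for this last criterion to be valid for all systems with that nonlinearity. Without convexity, the criterion fails even for a real-analytic system with periodic jumps. We also find the sharp relation between the quantifiers under which local and practical iISS imply iISS.

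## 1. Introduction

Hybrid systems combine continuous flows with discrete jumps. The framework of [7] describes them by a differential inclusion and a difference inclusion, each acting on its own set, and covers switched, impulsive and sampled-data models.

Integral input-to-state stability (iISS), introduced in [13] and developed in [3], bounds the state in terms of the energy of the input. For locally Lipschitz differential equations it has two kinds of trajectory characterization. The uniform one combines zero-input global asymptotic stability (0-GAS) with the uniform bounded energy bounded state (UBEBS) property [4]. The asymptotic one, due to Angeli, Ingalls, Sontag and Wang [2], replaces UBEBS by the requirement that no single solution of finite energy tends to infinity. The uniform characterization was extended to switched systems, with explicit gains, in [8], and to impulsive systems in [9].

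For hybrid systems, Lyapunov characterizations of iISS are given in [11] under a convexity assumption. Liu and Russo [10] proved that iISS is equivalent to uniform 0-GAS plus UBEBS, and to $l$-local plus $p$-practical iISS with $l>p$. Their proof enlarges the gain, and they leave asymptotic characterizations as a question. For input-to-state stability, Cai and Teel [5] showed that such characterizations can fail for hybrid systems and are restored by convexity. The preprint [15] states a non-uniform characterization of iISS for hybrid systems with memory, also under convexity. Its hypothesis asks every solution with a bounded input to be bounded, whether or not the energy is finite.

This paper answers the question in [10] and strengthens both equivalences proved there.

- Under the assumptions of [10], UBEBS can be replaced by boundedness at one energy level, or by the absence of divergent limits of solutions. The gain is preserved whenever it grows fast enough at infinity. The relation $l>p$ improves to $l\ge p$, which is sharp.
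- Under growth and convexity conditions on the flow, the asymptotic characterizations of [2] hold for hybrid systems with measurable inputs, with the same gain. Under convexity alone, and with a change of gain, only bounded inputs that vanish at the jumps need to be tested.
- For each fixed input nonlinearity, these growth and convexity conditions are exactly what the same-gain result requires. For flows affine in an unconstrained input and the gain $s^\kappa$, the asymptotic criterion gives iISS with the same gain if $\kappa>1$. It gives iISS with a possibly larger gain if $\kappa=1$, and it is false if $\kappa<1$. In particular, the convexity assumption of [5, 11] is not enough.

Several ideas in the proofs are borrowed. Uniform bounds are obtained from limits of trajectories, as in [14, 5]. Limits are identified by a lower closure argument in the manner of Cesari [6]. Condition (H1) below and the pigeonhole argument for the energy come from [8]. The treatment of large amplitudes is in the spirit of the semiglobal theorem of [4], and the counterexamples exploit the failure of relaxation, as in [5].

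Section 2 gives the definitions and the main results. Section 3 studies limits of solutions, and Section 4 derives consequences of 0-GAS. The characterizations are proved in Section 5 and their sharpness in Section 6. Section 7 concludes.

## 2. Preliminaries

### 2.1 Notations

The classes $\mathcal K_\infty$, $\mathcal{KL}$ and $\mathcal{KLL}$ have their usual meaning, and $a^+=\max\{a,0\}$. A *gain* is a function of class $\mathcal K_\infty$. A gain of class $\mathcal K$, as allowed in [10], can always be enlarged to one.

Let $\mathcal X\subset\mathbb R^d$ be open and let $\mathcal A\subset\mathcal X$ be nonempty and compact. Let $\omega$ be a proper indicator for $\mathcal A$ on $\mathcal X$. Thus $\omega\ge0$ is continuous, it vanishes exactly on $\mathcal A$, and each set $\mathbb B(r)=\{x\in\mathcal X:\omega(x)\le r\}$ is compact.

### 2.2 Hybrid systems

Consider the system

$$
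\mathcal H:\quad
\begin{cases}
\dot x\in\mathcal F(x,u), & (x,u)\in\mathcal C,\\
x^+\in\mathcal G(x,u), & (x,u)\in\mathcal D.
\end{cases}
$$

The *Standing Assumptions* of [10] are in force throughout:

- The set $\mathcal U\subset\mathbb R^m$ is closed and contains $0$. The sets $\mathcal C,\mathcal D$ are relatively closed in $\mathcal X\times\mathcal U$.
- The maps $\mathcal F:\mathcal C\rightrightarrows\mathbb R^d$ and $\mathcal G:\mathcal D\rightrightarrows\mathcal X$ have nonempty values. They are outer semicontinuous and locally bounded as maps into $\mathbb R^d$.
- The values of $\mathcal F$ are convex.

In particular, $\mathcal G$ maps compact sets to compact subsets of $\mathcal X$. Fix a continuous nondecreasing function $b\ge1$ such that

$$
|f|\le b(\max\{\omega(x),|u|\})\qquad\text{for all }(x,u)\in\mathcal C,\ f\in\mathcal F(x,u). \tag{1}
$$

A *solution* is a pair $(x,u)$ on a hybrid time domain [7] with the following properties. On each flow interval, $x$ is locally absolutely continuous, $u$ is measurable, and the flow conditions hold almost everywhere. At each jump, $(x(t,j),u(t,j))\in\mathcal D$ and $x(t,j+1)\in\mathcal G(x(t,j),u(t,j))$. Solutions need not be maximal, and no further condition is imposed at $(0,0)$.

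The *$\gamma$-energy* $\|u\|^\gamma_{(t,j)}$ is the integral of $\gamma(|u|)$ over the flow time up to $(t,j)$, plus the sum of $\gamma(|u|)$ over the first $j$ jumps. As in [11], a jump is counted once it has taken place. The supremum of the energy over the domain is denoted by $\|u\|^\gamma$.

The *length* of a solution is the supremum of $t+j$ over its domain. A solution is *complete* if its length is infinite, and it is a *segment* if its domain is compact. The part of a solution between two hybrid times, shifted to start at $(0,0)$, is a segment. Energy is additive over consecutive segments.

A hybrid arc $x$ *diverges* if its domain has no last point and $\omega(x(t,j))\to\infty$ as $t+j$ tends to its length. This includes finite escape.

Arcs $x_n$ *converge* to an arc $x$ if $x_n(0,0)\to x(0,0)$ and, for each $(t,j)\in\operatorname{dom}x$, there are $t_n\to t$ with $(t_n,j)\in\operatorname{dom}x_n$ for large $n$ and $x_n(t_n,j)\to x(t,j)$. If $(x_n,u_n)$ are solutions with $\sup_n\|u_n\|^\gamma<\infty$, we call $x$ a *$\gamma$-limit arc*.

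### 2.3 Stability definitions

**Definition 1.** The system is *$\gamma$-iISS* if there are $\beta\in\mathcal{KLL}$ and $\chi\in\mathcal K_\infty$ such that all solutions satisfy

$$
\omega(x(t,j))\le\beta(\omega(x(0,0)),t,j)+\chi\big(\|u\|^\gamma_{(t,j)}\big). \tag{2}
$$

It is *iISS* if this holds for some gain. It is *$p$-practically $\gamma$-iISS* if (2) holds with $p\ge0$ added on the right. For $l>0$, it is *$l$-locally iISS* if, for some gain $\gamma$, (2) holds whenever $x(0,0)\in\mathbb B(l)$ and $\|u\|^\gamma\le l$.

**Definition 2.** The system is *0-LS* if for each $\varepsilon>0$ there is $\delta>0$ such that zero-input solutions from $\mathbb B(\delta)$ stay in $\mathbb B(\varepsilon)$. It is *0-GAS* if, in addition, $\omega$ is bounded along each zero-input solution and tends to $0$ along each complete one.

**Definition 3.** Let

$$
\rho_\gamma(r,E)=\sup\big\{\omega(x(t,j)):\ (x,u)\text{ is a solution},\ \omega(x(0,0))\le r,\ \|u\|^\gamma_{(t,j)}\le E\big\}.
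$$

The system is *$\gamma$-UBEBS* if $\rho_\gamma$ is finite everywhere, which is equivalent to the estimate used in [10]. It is *$\gamma$-SEBS* (small energy bounded state) if there is $E_0>0$ with $\rho_\gamma(r,E_0)<\infty$ for all $r$.

The next two notions are the hybrid versions of those in [2].

**Definition 4.** The system is *$\gamma$-BEFBS* (bounded energy frequently bounded state) if no solution with $\|u\|^\gamma<\infty$ diverges. It is *$\gamma$-BEWCS* (bounded energy weakly converging state) if $\liminf\omega(x(t,j))=0$, as $t+j$ tends to the length, for every solution with $\|u\|^\gamma<\infty$ that is complete or along which $\omega$ is unbounded.

We use three conditions relating the flow to a gain $\gamma$. In the first two, $(x,u)\in\mathcal C$, $x\in\mathbb B(R)$ and $f\in\mathcal F(x,u)$ are arbitrary.

- **(H1)** For each $R$ there is $c$ such that $|f|\le c(1+\gamma(|u|))$.
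- **(H2)** For each $R$ and $\varepsilon>0$ there is $c$ such that $|f|\le c+\varepsilon\gamma(|u|)$.
- **(H3)** There is $K\ge1$ with the following property. Whenever $f=\sum_i\lambda_if_i$ is a finite convex combination with $(x,u_i)\in\mathcal C$ and $f_i\in\mathcal F(x,u_i)$, there is $u$ such that
$$
(x,u)\in\mathcal C,\qquad f\in\mathcal F(x,u),\qquad \gamma(|u|)\le K\sum_i\lambda_i\gamma(|u_i|).
$$

Condition (H2) implies (H1). By (1), it holds for every gain if $\mathcal U$ is bounded, and it always holds if $\gamma(s)\ge s\,b(s)$ for large $s$. Hence any gain can be made to satisfy (H2) by enlarging it at large arguments only. Condition (H3) is a genuine restriction. It holds, for example, if $\gamma$ is convex and the graph of $\mathcal F(x,\cdot)$ is convex for each $x$.

The main result is as follows.

**Theorem 1.** *Let $\gamma$ satisfy (H1). The following are equivalent.*

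1) *The system is $\gamma$-iISS.*
2) *The system is 0-GAS and $\gamma$-SEBS.*
3) *The system is $l$-locally iISS and $p$-practically $\gamma$-iISS for some $l\ge p$.*

*If (H2) holds, they are also equivalent to:*

4) *The system is 0-GAS and no $\gamma$-limit arc diverges.*

*If (H2) and (H3) hold, they are also equivalent to each of:*

5) *The system is 0-GAS and $\gamma$-BEFBS.*
6) *The system is 0-LS and $\gamma$-BEWCS.*

Since gains can be enlarged, items 1)–4) characterize iISS under the Standing Assumptions alone, and they contain the main theorem of [10]. If the gain is allowed to change, fewer inputs need to be tested.

**Theorem 2.** *Let $\gamma$ satisfy (H3), and let the system be 0-GAS. Suppose that no solution diverges whose input is bounded, vanishes at all jumps and has finite $\gamma$-energy. Then the system is iISS.*

**Corollary 3.** *If $\mathcal C=\mathcal C_0\times\mathcal U$ and $\mathcal F$ does not depend on $u$, then the system is iISS if and only if it is 0-GAS.*

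The discrete-time case of Corollary 3 goes back to Angeli [1].

**Remark 1.** In [10], inputs are locally essentially bounded. The equivalence of 1)–4), Theorem 2 and Corollary 3 remain valid with that convention. Their proofs use only parts of given solutions and limit solutions with zero or bounded input. The implications from 5) and 6) to 1) use the larger class of measurable inputs.

To state the sharpness result, let $h:\mathcal U\to\mathbb R^q$ be continuous. Let $\mathfrak S(h)$ be the class of all systems satisfying the Standing Assumptions, with arbitrary state space, set $\mathcal A$ and jump data, such that

$$
\mathcal C=\mathcal C_0\times\mathcal U,\qquad \mathcal F(x,u)=\mathcal F_0(x)+\Phi(x)h(u),
$$

where $\Phi$ is a continuous matrix function. We say that $h$ satisfies (H1), (H2) or (H3) if the integrator $\dot v=h(u)$ does.

**Theorem 4.** *Fix $h$ and a gain $\gamma$.*

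a) *The implication 2) ⇒ 1) holds throughout $\mathfrak S(h)$ if and only if $h$ satisfies (H1).*

b) *The implication 5) ⇒ 1) holds throughout $\mathfrak S(h)$ if and only if $h$ satisfies (H2) and (H3).*

c) *Let $\mathcal U=\mathbb R^m$ and $h(u)=u$. Then 5) implies iISS, with some gain, throughout $\mathfrak S(h)$ if and only if $\limsup_{s\downarrow0}\gamma(s)/s<\infty$.*

*Moreover:*

d) *There is a system with real-analytic flow and jump maps and periodic jumps that satisfies (H2), 5) and 6) for every gain, has only bounded solutions, and is not iISS.*

For $h(u)=u$ on $\mathbb R^m$ and $\gamma(s)=s^\kappa$, parts b) and c) give the three regimes described in the introduction.

The relation $l\ge p$ in Theorem 1 is also sharp. For $0<l<p$, the discrete-time system $x^+=\min\{x^2/p,p\}$ with $\omega(x)=|x|$ is $l$-locally and $p$-practically iISS, but it has the fixed point $p$. The failure for $l\le p$ remarked in [10] therefore occurs only when $l<p$.

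## 3. Limits of solutions

Throughout this section, $(x_n,u_n)$ are segments with $x_n(0,0)\in\mathbb B(r)$ and $\|u_n\|^\gamma\le E$, where $r,E>0$. We assume one of the following cases.

- **(Z)** Condition (H1) holds and $\|u_n\|^\gamma\to0$.
- **(S)** Condition (H2) holds.
- **(B)** For some $M\ge1$ we have $\int_{\{|u_n|>M\}}b(|u_n|)\,dt\to0$, and the largest norm of a jump input of $u_n$ tends to $0$.

Integrals are taken over flow times.

**Lemma 5.** *A subsequence of $x_n$ converges to an arc $x$ for which one of the following holds: $x$ is complete; $x$ diverges; or $x$ has compact domain, and the lengths and terminal points of $x_n$ converge to those of $x$.*

*Proof.* For all $R,\varepsilon>0$ there is $c$ such that

$$
\limsup_{n\to\infty}\int_{\{x_n\in\mathbb B(R)\}}(|\dot x_n|-c)^+\,dt\le\varepsilon .
$$

In case (Z), take $c$ from (H1). In case (S), apply (H2) with $\varepsilon/E$. In case (B), take $c=b(\max\{R,M\})$ and use (1).

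Each $\dot x_n$ is integrable. Hence the velocities are uniformly integrable over the times at which $x_n\in\mathbb B(R)$. In particular, for each integer $k\ge1$ there is $\theta_k>0$ such that no $x_n$ flows from $\mathbb B(k)$ to the level $\omega=k+1$ in time at most $\theta_k$.

We construct $x$ one flow interval at a time, passing to subsequences without relabeling. Suppose that $x$ is defined up to $(t^j,j)$, that each $x_n$ has a $j$-th flow interval $[t_n^j,t_n^j+L_n]$, and that $t^j_n\to t^j$ and $x_n(t^j_n,j)\to x(t^j,j)$. For $j=0$ this can be arranged because $\mathbb B(r)$ is compact.

Put $y_n(s)=x_n(t_n^j+\min\{s,L_n\},j)$ for $s\ge0$. For integers $k>\sup_n\omega(y_n(0))$, let $\sigma_n^k\in(0,\infty]$ be the first time at which $\omega(y_n)=k$. By the Arzelà–Ascoli theorem and a diagonal argument, we may assume that:

- $L_n\to L$ and $\sigma^k_n\to\sigma^k$ in $[0,\infty]$;
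- for each $k$, the curves $y_n(\min\{\cdot,\sigma_n^k\})$ converge locally uniformly;
- the energies spent on the $j$-th flow interval converge to a number $E^j$.

Let $\sigma=\sup_k\sigma^k$. It is positive because $\sigma^{k+1}\ge\theta_k$. On $[0,\sigma)$, the $y_n$ converge locally uniformly to a curve $y$ in $\mathcal X$. By uniform integrability, $y$ is locally absolutely continuous. Set $x(t^j+s,j)=y(s)$ for real $s\in[0,\sigma)\cap[0,L]$.

Suppose that $\sigma<\infty$, so that $\sigma\le L$. Let $s<\sigma$ and $\omega(y(s))<k$, and choose $k'>k+1$ with $\sigma^{k'}>s$. For large $n$ we have $\sigma_n^{k'}>s$ and $y_n(s)\in\mathbb B(k)$, hence $\sigma^{k'}_n\ge s+\theta_k$. Thus $s\le\sigma-\theta_k$. It follows that $\omega(y(s))\to\infty$ as $s\uparrow\sigma$, so $x$ diverges.

If $\sigma=L=\infty$, then $x$ is complete.

If $\sigma=\infty$ and $L<\infty$, then $y_n(L_n)\to y(L)$. If infinitely many $x_n$ end at this point, we obtain the third alternative. Otherwise all but finitely many jump. Their jump inputs have norm at most $\gamma^{-1}(E)$. Along a subsequence, these inputs converge to some $w^j$, and the states after the jump converge too. By the Standing Assumptions, $(y(L),w^j)\in\mathcal D$ and the limit state lies in $\mathcal G(y(L),w^j)$. We define $x(t^j+L,j+1)$ to be that state and continue with $j+1$.

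If the construction never stops, a diagonal subsequence converges to a complete arc. ∎

**Lemma 6.** *Let $x$ be the arc constructed in Lemma 5. In case (Z), $(x,0)$ is a solution. In cases (S) and (B), if (H3) holds, there is a solution $(x,u)$ with $\|u\|^\gamma\le KE$. In case (B), this input is bounded and vanishes at all jumps.*

*Proof.* At the jumps we use the inputs $w^j$, which are zero in cases (Z) and (B). By construction,

$$
\sum_jE^j+\sum_j\gamma(|w^j|)\le E. \tag{3}
$$

Fix a nondegenerate flow interval of $x$. In the notation above, let $I=[0,a]$ with $0<a<\min\{\sigma,L\}$, and put $v_n(s)=u_n(t_n^j+s,j)$. Set $M=0$ in case (Z) and $M=\infty$ in case (S). In cases (Z) and (B), $(|v_n|-M)^+\to0$ in measure. So in every case we may assume that $\limsup_n|v_n|\le M$ almost everywhere on $I$.

By uniform integrability, $\dot y_n\to\dot y$ weakly in $L^1(I)$. Mazur's lemma gives convex combinations $(f_\nu,g_\nu)$ of the pairs $(\dot y_n,\gamma(|v_n|))$, $n\ge\nu$, with $f_\nu\to\dot y$ almost everywhere. By Fatou's lemma, $g=\liminf_\nu g_\nu$ satisfies $\int_Ig\le E^j$.

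Fix $s\in I$ outside the exceptional null sets. By Carathéodory's theorem, $(f_\nu(s),g_\nu(s))$ is a convex combination of $d+2$ of the points $(\dot y_n(s),\gamma(|v_n(s)|))$, $n\ge\nu$. Pass to a subsequence in $\nu$ along which $g_\nu(s)\to g(s)$, the weights converge, and each of the $d+2$ input sequences either converges or tends to infinity in norm.

An input sequence can tend to infinity only in case (S). For such a term, the weight times $\gamma(|v_n(s)|)$ stays bounded, so the weight tends to $0$. By (H2), the weighted velocity also tends to $0$.

For the other terms the velocities are bounded, and we may assume that they converge. The Standing Assumptions now give a convex combination

$$
\dot y(s)=\sum_i\lambda_i\bar f_i,\qquad (y(s),\bar u_i)\in\mathcal C,\qquad \bar f_i\in\mathcal F(y(s),\bar u_i),
$$

with $|\bar u_i|\le M$ and $\sum_i\lambda_i\gamma(|\bar u_i|)\le g(s)$.

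In case (Z), all $\bar u_i$ are zero. Then $\dot y(s)\in\mathcal F(y(s),0)$ by convexity, as required.

In the other cases, (H3) shows that the closed set

$$
W(s)=\{w:(y(s),w)\in\mathcal C,\ \dot y(s)\in\mathcal F(y(s),w)\}
$$

contains a point with $\gamma(|w|)\le K\min\{g(s),\gamma(M)\}$. A closed-valued map with measurable graph admits a Lebesgue measurable selection of least norm on the set where it is nonempty [12, Chapter 14]. Use this selection of $W$ as the flow input. It does not depend on $I$, and its energy on every $I$ is at most $KE^j$. In case (B), its norm is at most $\gamma^{-1}(K\gamma(M))$. The conclusion follows from (3). ∎

## 4. Necessary conditions for 0-GAS

The first lemma says that a 0-GAS system tolerates inputs of small energy, whatever their amplitude.

**Lemma 7.** *Let the system be 0-GAS and let $\gamma$ satisfy (H1). Let $r,\varepsilon,E>0$.*

a) *There is $\delta>0$ such that $\rho_\gamma(\delta,\delta)\le\varepsilon$.*

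b) *There are $T,\delta>0$ such that every segment from $\mathbb B(r)$ of length at least $T$ and energy at most $\delta$ ends in $\mathbb B(\varepsilon)$.*

c) *There are $T>0$ and an integer $N\ge1$ with the following property. Suppose that a segment of energy at most $E$ lies in $\mathbb B(r)$ at $N+1$ hybrid times whose successive values of $t+j$ increase by at least $T$. Then it lies in $\mathbb B(\varepsilon)$ at one of the last $N$ of these times.*

*Proof.* a) Choose $\eta>0$ such that zero-input solutions from $\mathbb B(\eta)$ stay in $\mathbb B(\varepsilon/2)$. If a) fails, there are segments from $\mathbb B(\eta)$ that end outside $\mathbb B(\varepsilon)$ and whose energies tend to $0$. Restart each at its last visit to $\mathbb B(\eta)$.

Lemmas 5 and 6, in case (Z), give a zero-input solution from $\mathbb B(\eta)$ with $\omega\ge\eta$ at every noninitial time. By 0-GAS it is neither complete nor divergent. Hence it has a terminal point with $\omega\ge\varepsilon$, contrary to the choice of $\eta$.

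b) By a), choose $\delta_1>0$ with $\rho_\gamma(\delta_1,\delta_1)\le\varepsilon$. If b) fails, there are segments from $\mathbb B(r)$ that end outside $\mathbb B(\varepsilon)$, with lengths tending to infinity and energies tending to $0$. All but finitely many avoid $\mathbb B(\delta_1)$. Their limit is a zero-input solution with $\omega\ge\delta_1$ that is complete or divergent. This contradicts 0-GAS.

c) Take $T,\delta$ from b) and $N>E/\delta$. One of the $N$ segments between the given times has energy at most $\delta$, and b) applies to it. ∎

The second lemma turns a failure of uniform boundedness into a single divergent arc.

**Lemma 8.** *Let the system be 0-GAS. Let $(x_n,u_n)$ be as in Section 3, in case (S) or (B), and suppose that $\omega$ tends to infinity at their terminal points. After an initial part of each segment is removed, the arc constructed in Lemma 5 diverges.*

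*Proof.* Restart each segment at its last visit to $\mathbb B(r)$. The hypotheses persist, and now $\omega(x_n)>r$ at all noninitial times. The third alternative of Lemma 5 is impossible. Suppose that the limit $x$ is complete and does not diverge. Then there is $R$ such that $\omega(x(t,j))<R$ for arbitrarily large $t+j$.

Put $\tilde\gamma=\gamma$ in case (S), and $\tilde\gamma=\gamma+(b-b(M))^+$ in case (B). In both cases $\tilde\gamma$ is a gain satisfying (H1), and $\|u_n\|^{\tilde\gamma}\le E+1$ for large $n$. Take $T,N$ from Lemma 7c) for this gain and the parameters $R$, $r/2$, $E+1$.

Choose $N+1$ hybrid times at which $\omega(x)<R$, with successive gaps greater than $T$. For large $n$, the corresponding times of $x_n$ satisfy the hypothesis of Lemma 7c). Hence $x_n$ visits $\mathbb B(r/2)$ at a noninitial time, a contradiction. ∎

## 5. Proof for the main results

### 5.1 Proof of Theorem 1

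**Proof of 1) ⇒ 2), 3), 4), 6).** Items 2) and 3) are immediate from (2). Estimate (2) gives a common bound for any sequence of solutions with convergent initial states and uniformly bounded energies, which proves 4).

It also shows that $\omega$ is bounded along every solution of finite energy. If such a solution is complete, apply (2) from a time after which the remaining energy is at most $\varepsilon$. This gives $\limsup\omega(x)\le\chi(\varepsilon)$ for every $\varepsilon>0$, and proves 6).

**Proof of 6) ⇒ 5).** BEWCS excludes divergent solutions of finite energy. A zero-input solution that is complete or unbounded has $\liminf\omega=0$, so $\omega\to0$ along it by 0-LS. Hence the system is 0-GAS.

**Proof of 4) ⇒ 2) and 5) ⇒ 2).** Suppose that $\rho_\gamma(r,E)=\infty$ for some $r,E>0$. Lemma 8, in case (S), gives a divergent $\gamma$-limit arc, contrary to 4). Under (H3), Lemma 6 makes this arc a solution of finite energy, contrary to 5).

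**Proof of 3) ⇒ 2).** Practical iISS gives $\gamma$-UBEBS, including boundedness of zero-input solutions. Local iISS gives 0-LS. It remains to show that a complete zero-input solution $x$ converges to $\mathcal A$.

By practical iISS, $\limsup\omega(x)\le p$. Take segments of $x$ whose starting times and lengths tend to infinity. Lemmas 5 and 6 give a complete zero-input limit solution $\bar x$, and $\omega(\bar x(0,0))\le p\le l$. By local iISS, $\omega(\bar x)\to0$. Every point of $\bar x$ is a limit of points of $x$, so $\inf\omega(x)=0$. Now 0-LS gives $\omega(x)\to0$.

**Proof of 2) ⇒ 1).** We first show that $\rho_\gamma$ is finite everywhere. Divide a segment of energy at most $E$ into rounds. Each round runs to the last point at which its own energy is at most $E_0$. If this is not the terminal point, then either the round has used exactly $E_0$, or the next event is a jump that takes it above $E_0$. In the latter case, add that jump to the round.

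All rounds but the last use energy at least $E_0$, so there are at most $E/E_0+1$ rounds. All jump inputs have norm at most $\gamma^{-1}(E)$. By SEBS and the properties of $\mathcal G$, a round that starts in $\mathbb B(r')$ stays in a compact set depending only on $r'$ and $E$. Induction on the rounds gives $\rho_\gamma(r,E)<\infty$.

The function $\mu(s)=\rho_\gamma(s,s)$ is therefore finite and nondecreasing. By Lemma 7a), it tends to $0$ at $0$. Hence $\chi(s)=s+\int_1^2\mu(\lambda s)\,d\lambda$ is of class $\mathcal K_\infty$, and all solutions satisfy

$$
\omega(x(t,j))\le\chi\big(\max\{\omega(x(0,0)),\|u\|^\gamma_{(t,j)}\}\big). \tag{4}
$$

Given $r,\varepsilon>0$, take $T,N$ from Lemma 7c) for the parameters $\chi(r)$, $\varepsilon$, $r$. We claim that

$$
\omega(x(t,j))\le\chi(\varepsilon)+\chi\big(\|u\|^\gamma_{(t,j)}\big)
\quad\text{if }\omega(x(0,0))\le r\text{ and }t+j\ge N(T+1). \tag{5}
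$$

If $\|u\|^\gamma_{(t,j)}\ge r$, this follows from (4). Otherwise the solution stays in $\mathbb B(\chi(r))$ up to $(t,j)$. For each $i=1,\dots,N$, its domain contains a point $(t',j')$ with $t'+j'\in[i(T+1)-1,\,i(T+1)]$. Apply Lemma 7c) to these points and the initial one. The state lies in $\mathbb B(\varepsilon)$ at one of them, and (4), applied from there, gives (5).

For $r\ge0$ and $s\in\mathbb R$, let $\psi(r,s)$ be the supremum of

$$
\big(\omega(x(t,j))-\chi(\|u\|^\gamma_{(t,j)})\big)^+
$$

over all solutions from $\mathbb B(r)$ and all $t+j\ge s$, with $\sup\emptyset=0$. It is nondecreasing in $r$ and nonincreasing in $s$. It is at most $\chi(r)$ by (4), and it tends to $0$ as $s\to\infty$ by (5). Thus

$$
\tilde\beta(r,s)=re^{-s}+\int_1^2\!\!\int_{s-1}^{s}\psi(\lambda r,s')\,ds'\,d\lambda
$$

is a $\mathcal{KL}$ majorant of $\psi$. Estimate (2) holds with $\beta(r,t,j)=\tilde\beta(r,t+j)$. ∎

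### 5.2 Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** For each $M\ge1$ there are $R(M)$ and $\delta(M)\in(0,1)$ such that a segment from $\mathbb B(M)$ stays in $\mathbb B(R(M))$ whenever

$$
\|u\|^\gamma\le M,\qquad \int_{\{|u|>M\}}b(|u|)\,dt\le\delta(M),\qquad |u|\le\delta(M)\text{ at all jumps}. \tag{6}
$$

Otherwise Lemmas 8 and 6, in case (B), would give a divergent solution of the kind excluded by the hypothesis.

Put $M_1=1$. Inductively choose $M_{i+1}\ge\max\{M_i+1,R(M_i)\}$ so that every jump from $\mathbb B(R(M_i))$ with $|u|\le M_i$ lands in $\mathbb B(M_{i+1})$. Choose positive numbers $\delta_i\le\delta(M_i)$ decreasing strictly to $0$. There is a gain $\hat\gamma\ge\gamma$ such that, for all $i$,

$$
\hat\gamma(\delta_i)\ge\frac1i,\qquad \hat\gamma(s)\ge\frac{M_i}{\delta_i}\,b(s)\quad\text{for }s>M_i. \tag{7}
$$

Indeed, the first condition is met by linear interpolation near $0$. The second concerns only $s>1$, and involves finitely many $i$ on each bounded interval. By (1) and (7), $\hat\gamma$ satisfies (H1).

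Consider a segment from $\mathbb B(M_{i_0})$ with $\|u\|^{\hat\gamma}\le M_{i_0}$. For every $i\ge i_0$, (7) shows that each part of it satisfies the first two conditions in (6) with $M=M_i$. It also shows that all jump inputs have norm at most $M_i$.

Divide the segment into rounds numbered $i_0,i_0+1,\dots$, where round $i$ ends with its first jump having $|u|>\delta_i$. Inductively, round $i$ starts in $\mathbb B(M_i)$, stays in $\mathbb B(R(M_i))$ until that jump, and lands in $\mathbb B(M_{i+1})$. The jump costs at least $1/i$.

Choose $i_1$ with $\sum_{i=i_0}^{i_1}1/i>M_{i_0}$. Round $i_1$ cannot be completed, so the whole segment stays in $\mathbb B(M_{i_1+1})$. Since $i_0$ was arbitrary, the system is $\hat\gamma$-UBEBS. By Theorem 1, it is $\hat\gamma$-iISS. ∎

**Proof of Corollary 3.** Necessity is clear. For sufficiency, (H3) holds with $u=0$. If the input of a solution vanishes at all jumps, its state is also a zero-input solution, and so it does not diverge. Apply Theorem 2. ∎

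## 6. Sharpness of the assumptions

Subtracting $h(0)$ from $h$ changes neither $\mathfrak S(h)$ nor (H1)–(H3), so we assume that $h(0)=0$. In the examples $\mathcal X$ is a Euclidean space. Unless stated otherwise, $\mathcal A=\{0\}$ and $\omega(x)=|x|$.

### 6.1 A system that detects chattering

The following system lets a single solution escape only if it follows prescribed velocities exactly. Rapid switching, however, carries solutions arbitrarily far.

**Lemma 9.** *For $k\ge1$, let $T_k>0$ and let $v_k=\sum_i\lambda_{ki}h(u_{ki})$ be a finite convex combination. Suppose that $T_k\gamma(|u|)\ge1$ whenever $h(u)=v_k$. Then some system in $\mathfrak S(h)$ is 0-GAS and $\gamma$-BEFBS, but is not $\hat\gamma$-UBEBS for any gain $\hat\gamma$ such that*

$$
\sum_kT_k\sum_i\lambda_{ki}\hat\gamma(|u_{ki}|)<\infty. \tag{8}
$$

*Proof.* Take the state $x=(k,\tau,z,\xi)\in\mathbb R^{3+q}$ and the closed set

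$$
\mathcal C_0=\{x:\ k\in\{1,2,\dots\},\ 0\le\tau\le T_k,\ |\xi|\le z\le1/k\}.
$$

The flow is

$$
\dot k=\dot z=0,\qquad \dot\tau=1,\qquad \dot\xi=h(u)-v_k.
$$

A jump to the origin is allowed from every state. If $x\in\mathcal C_0$ and $\tau=T_k$, an *advancing* jump to $(k+1,0,z,\xi)$ is also allowed. The Standing Assumptions hold. The system is 0-LS, because a state with $|x|<1$ can only jump to the origin.

A solution with infinitely many advancing jumps has $z\le1/k$ for arbitrarily large $k$. Hence $z=0$ and $\xi\equiv0$. Between consecutive advancing jumps it then has $h(u)=v_k$ almost everywhere for a time $T_k$, which costs energy at least $1$.

A solution of finite $\gamma$-energy therefore makes finitely many advancing jumps. It is bounded and has finite total flow time. If it is complete, it reaches the origin and stays there. This proves 0-GAS and $\gamma$-BEFBS.

Now start at $(1,0,1/N,0)$. For each $k<N$, divide $[0,T_k]$ into equal periods, and apply $u_{ki}$ during a fraction $\lambda_{ki}$ of each period. Then $\xi$ returns to $0$ after every period, and $|\xi|\le1/N$ if the periods are short enough. With zero input at the advancing jumps, the solution reaches $k=N$. Its initial state lies in $\mathbb B(2)$, and its $\hat\gamma$-energy is at most the sum in (8). Since $N$ is arbitrary, $\hat\gamma$-UBEBS fails. ∎

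### 6.2 Proof of Theorem 4

**Sufficiency in a), b) and c).** Each of (H1)–(H3) passes from $h$ to every member of $\mathfrak S(h)$. For (H3) this uses the convexity of $\mathcal F_0(x)$. Theorem 1 therefore gives sufficiency in a) and b).

In c), the gain $s\mapsto s$ satisfies (H3). If $\gamma(s)=O(s)$ at $0$, then a bounded input of finite energy for this linear gain has finite $\gamma$-energy. So Theorem 2 applies with the linear gain.

**Necessity in a).** If (H1) fails, there are $u_n\in\mathcal U$ and a signed coordinate vector $e$ such that $a_n=\langle e,h(u_n)\rangle$ satisfies $a_n/(1+\gamma(|u_n|))\to\infty$. Consider the scalar system without jumps

$$
\dot x=-x+(1-|x|)^+\langle e,h(u)\rangle .
$$

It is 0-GAS, and it is $\gamma$-UBEBS because $|x(t)|\le\max\{|x(0)|,1\}$. For large $n$, the constant input $u_n$ takes it from $0$ to $1/2$ within time $1/(a_n-1)$. The energy used tends to $0$, so the system is not $\gamma$-iISS.

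**Necessity of (H2) in b).** If (H2) fails, there are $u_n$, a signed coordinate vector $e$ and a constant $c$ such that $a_n=\langle e,h(u_n)\rangle\to\infty$ and $\gamma(|u_n|)\le ca_n$. Take the state $(\tau,y,z)$ and set

$$
\mathcal C_0=\{1\le\tau\le1+z,\ 0\le z\le1,\ |y|z\le1\},
$$

$$
\dot\tau=1,\qquad \dot y=(1+y^2)\langle e,h(u)\rangle,\qquad \dot z=0.
$$

Jumps are allowed everywhere and always go to the origin.

No flow is possible if $z=0$. If $z>0$, a flow lasts at most time $z$ and satisfies $|y|\le1/z$. Thus all solutions are bounded, and complete ones reach the origin. The origin lies at positive distance from $\mathcal C_0$, so 5) holds.

Start at $(1,0,1/N)$ with a constant input $u_n$ such that $a_n\ge2N$. Then $y=\tan(a_nt)$ reaches $N$ before time $\pi/(2a_n)\le1/N$, using energy at most $c\pi/2$. Hence $\rho_\gamma(2,c\pi/2)=\infty$, and 1) fails.

**Necessity of (H3) in b).** If (H3) fails, then for each $k$ there is a convex combination $v_k=\sum_i\lambda_{ki}h(u_{ki})$ such that

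$$
h(u)=v_k\quad\Longrightarrow\quad\gamma(|u|)>2^km_k,\qquad\text{where } m_k=\sum_i\lambda_{ki}\gamma(|u_{ki}|).
$$

Here $m_k>0$, since otherwise $v_k=h(0)$ and the implication would fail at $u=0$. Apply Lemma 9 with $T_k=2^{-k}/m_k$. Condition (8) holds for $\hat\gamma=\gamma$, so the resulting system satisfies 5) but not 1).

**Necessity in c).** If the upper limit is infinite, choose $s_k\in(0,1)$ with $\gamma(s_k)\ge2^ks_k$. Fix a unit vector $e$, and apply Lemma 9 with

$$
v_k=s_k\,e+(1-s_k)\,0,\qquad T_k=1/\gamma(s_k).
$$

For every gain $\hat\gamma$, the sum in (8) equals $\hat\gamma(1)\sum_kT_ks_k\le\hat\gamma(1)$. The resulting system satisfies 5) and is not iISS.

**Proof of d).** Take $u\in\mathbb R$, the state $(\tau,w,\xi,\zeta,a,y)\in\mathbb R^6$, the set $\mathcal A=[0,1]^2\times\{0\}^4$, and the distance to $\mathcal A$ as $\omega$. For $\tau,w\in[0,1]$, the flow is

$$
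\dot\tau=1,\qquad \dot w=\dot y=0,\qquad \dot\xi=\sin u,\qquad \dot\zeta=\xi^2,\qquad \dot a=\sin^2u .
$$

For $\tau=1$ and $w\in[0,1]$, the jump is

$$
\tau^+=\xi^+=\zeta^+=a^+=0,\qquad w^+=\frac{w+\zeta^2}{1+\zeta^2},\qquad y^+=\frac y2+\frac{ay^2}{1+w^2y^2}.
$$

The flow map is bounded in $u$, so (H2) holds for every gain. The variable $w$ is nondecreasing and stays in $[0,1]$. Solutions of finite length are clearly bounded.

Consider a complete solution. For $k\ge1$, let $a_k,\zeta_k,w_k,y_k$ be the values at the end of the period that follows the $k$-th jump. During that period, $0\le a,\zeta\le a_k\le1$ and $|\xi|\le\sqrt{a_k}$.

If every $a_k$ is zero, then $y_{k+1}=y_k/2$. If some $a_k$ is positive, then $\xi\not\equiv0$ in that period, so $\zeta_k>0$. From then on, $w\ge w_*$ for some $w_*>0$. For all later $k$,

$$
|y_{k+1}|\le\tfrac12|y_k|+a_k/w_*^2. \tag{9}
$$

Thus every solution is bounded.

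Suppose that the input has finite $\gamma$-energy for some gain, and let $e_k$ be its energy in period $k$. Then $e_k\to0$, and $a_k\le\varepsilon^2+e_k/\gamma(\varepsilon)$ for every $\varepsilon>0$. Hence $a_k\to0$. In both cases above $y_k\to0$, so the solution converges to $\mathcal A$.

With zero input, suppose that $|\xi|,|\zeta|,|a|,|y|\le\delta\le1$ initially. Then they remain at most $2\delta$. So the system is 0-LS, and 5) and 6) hold for every gain.

Finally, start with $y=2$ and all other coordinates zero, and fix $N$. In period $k=0,\dots,N-1$, divide the first $\frac34\,2^{-k}$ time units into $2\nu$ equal intervals, on which $u$ alternates between $\pi/2$ and $-\pi/2$. Put $u=0$ at all other times and at the jumps. Then $a_k=\frac34\,2^{-k}$ and $\zeta_k\le\nu^{-2}$.

As $\nu\to\infty$, each $w_k$ with $k\le N$ tends to $0$. Hence $y_k$ tends to the solution of

$$
\bar y_{k+1}=\tfrac12\bar y_k+\tfrac34\,2^{-k}\bar y_k^2,\qquad \bar y_0=2,
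$$

which is $\bar y_k=2^{k+1}$. For every gain $\hat\gamma$, the energy is at most $\frac32\hat\gamma(\pi/2)$, independently of $N$ and $\nu$. The system is therefore not UBEBS for any gain, and so it is not iISS. ∎

## 7. Discussion and Conclusion

Under the Standing Assumptions, iISS of a hybrid system is equivalent to 0-GAS together with the absence of divergent limit arcs for some gain. The gain is preserved under (H2). Under (H2) and (H3), individual solutions with measurable inputs suffice. For each input nonlinearity $h$, both conditions are necessary for this same-gain criterion to hold throughout $\mathfrak S(h)$.

Theorem 1 does not contain the result of [2] for locally Lipschitz differential equations, which needs no convexity. Theorem 4d) shows that this result has no unrestricted hybrid extension. In the example, each jump stores the error caused by chattering and then resets the variables that measure it. No choice of initial state can compensate for that error in later periods.

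Two questions remain. When the gain may change, we have determined the exact range of validity of the asymptotic criterion only for flows affine in an unconstrained input. Also, compactness of $\mathcal A$ is used throughout, so time-varying systems are not covered in general.
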